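# Wireless Scheduling with Optimal Regret on Every Unknown Delay Sequence

Claude

*Autonomous unpublished manuscript*

***Abstract*—A base-station serves $M$ out of $K$ users per slot over adversarial channels and learns each outcome after an unknown delay. For this model, Huang and Huang [1] proved regret $O(\sqrt{MK}(\sqrt T+\sqrt{D\log D}))$, where $T$ is the horizon and $D$ is the total delay. We give an algorithm, `Reserve-Scheduling`, that is told only $K$ and $M$. For every horizon and every delay sequence, its regret is within a universal constant of the minimax regret of policies that know both in advance. The rate is explicit and never exceeds, in order, the known bounds based on total delay or on skipping. It is $O(\sqrt T)$ on some sequences where those bounds are $\Omega(T^{2/3})$, even when $M=1$. If each user has its own delays, the same algorithm is within a factor $O(\log\log(2K/m))$ of the minimax regret, where $m=\min\{M,K-M\}$. We prove that this factor is unavoidable.**

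***Index Terms*—scheduling, semi-bandits, delayed feedback, minimax regret**

## I. Introduction

A wireless scheduler learns the quality of a link by using it, and the resulting reports may be late. Classical scheduling theory, e.g., [3], relies on stochastic models. Huang and Huang [1] instead let an adversary control both the channels and the delays. In their model a base-station picks $M$ of $K$ users per slot, eventually observes the throughput of those users only, and competes with the best fixed set of users. Using the `Banker-OMD` framework [2], they bounded the regret by $O(\sqrt{MK}(\sqrt T+\sqrt{D\log D}))$.

In this paper, we ask for the best possible regret on each individual delay sequence, and whether one policy can attain it without being told the sequence. We show that one policy can, up to a universal constant, for all $K$, $M$ and $T$ (Theorem 4). We then let the delays differ between users, so that the delays of unserved users are never observed. In this larger model, the price of not knowing the delays is $\Theta(\log\log(2K/m))$, and the same policy attains it (Theorem 6).

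Regret bounds for related problems have been studied at length. The problem without delay is treated in [4], and [5] gives a sharper bound for $M>K/2$. For $M=1$, Zimmert and Seldin [7] obtained $O(\sqrt{KT}+\sqrt{D\log K})$. Building on [6], they also refined the delay term by *skipping*: any set of slots may be removed from $D$ at unit cost per slot. Skipping bounds are essentially tight for non-increasing delays [8], and they remain the form of recent guarantees for general delays [9]. For $M>1$, [10] obtained the leading term $\sqrt{M(KT+MD)\log K}$, with a nearly matching lower bound for constant delays. Arm-dependent delays with $M=1$ are studied in [11], and [12] gives nearly matching bounds for experts when feedback arrives in arbitrary batches. Our bound differs from these in that it is tight on every delay sequence, with no logarithmic loss and no prior information. It improves polynomially on the total-delay and skipping bounds on some sequences (Corollary 5).

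## II. Notation

We write $[K]=\{1,\dots,K\}$, $z_+=\max\{z,0\}$ and $\mu(I)=\sum_{s\in I}\mu_s$. The sum of the $n$ largest entries of a vector $z$ is $\mathrm{Top}_n(z)$. The Bregman divergence of $f$ is $D_f(y,x)=f(y)-f(x)-f'(x)(y-x)$. For a random variable $X$, $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

Throughout, $1\le M<K$, since the regret is zero when $M=K$. We set
$$m=\min\{M,K-M\},\quad \chi=\mathbb 1[M\le K/2],\quad H=\log_2(2K/m),\quad J=\lceil\log_2(K/m)\rceil .$$
Thus $H\ge2$, $1\le J\le H$ and $K/m\le 2^J<2K/m$. Finally, $\mathcal X=\{u\in[0,1]^K:\sum_iu_i=M\}$.

## III. Problem Setting

In slot $t$, the environment picks throughputs $r_t\in[0,1]^K$, possibly depending on earlier decisions. Simultaneously, the base-station draws a set $S_t$ of $M$ users. For each $i\in S_t$, the report $(t,i,r_{t,i})$ arrives at the end of slot $t+d_{t,i}$. The delays $d=(d_{t,i})$ are nonnegative integers, fixed in advance and hidden from the base-station.

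We call the delays *common* if $d_{t,i}=d_t$ for all $i$. This is exactly the model of [1], with $D=\sum_{t\le T}d_t$.

**Definition 1.** *The regret (pseudo-regret) of a policy is*
$$\mathfrak R_T=\max_{|S|=M}\mathbb E\sum_{t=1}^T\Big(\sum_{i\in S}r_{t,i}-\sum_{i\in S_t}r_{t,i}\Big).$$
*The minimax regret $\mathfrak R_T^*(d)$ is the infimum, over policies that are given $T$ and $d$, of the supremum of $\mathfrak R_T$ over environments with delays $d$.*

We write $\mathbb E_t$ for expectation conditional on everything determined before $S_t$ is drawn, including $r_t$. All proofs are in the appendix.

## IV. Preliminaries

We first define the quantities that govern the regret. We then describe a general framework, from which the scheduler is obtained by fixing one subroutine.

### A. The Complexity of a Delay Pattern

Let $I_{t,i}=\{t,\dots,t+d_{t,i}\}\cap[T]$. This is the *window* of slots, from $t$ on, that must be scheduled without knowing $r_{t,i}$. Define
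$$\Phi_i(h)=\max_{\mu\in\mathbb R_+^T,\ \mu([T])\le h}\ \sum_{t=1}^T\min\Big\{1,\sqrt{\mu(I_{t,i})}\Big\}.\tag{1}$$
One may think of $\mu_s$ as the information about user $i$ that an adversary releases in slot $s$, out of a budget $h$. For common delays we drop the index $i$. The costs of exploration and of delay are
$$\mathcal E=\chi\min\{MT,\sqrt{MKT}\},\qquad V=\max_{p\in[0,1]^K,\ \sum_ip_i\le m}\ \sum_{i:\,p_i>0}p_i\,\Phi_i\big(\log_2(2/p_i)\big).$$

**Lemma 1.** *The following hold.*

1. *$\Phi_i$ is nondecreasing, $\Phi_i(ch)\le\sqrt c\,\Phi_i(h)$ for $c\ge1$, and $\Phi_i(h)\ge\min\{T,\sqrt{hT}\}$.*
2. *$\Phi_i(h)\le|U|+\sqrt{h(T+2\sum_{t\in[T]\setminus U}d_{t,i})}$ for every $U\subseteq[T]$.*
3. *$\frac mn\mathrm{Top}_n\big((\Phi_i(\log_2(2n/m)))_{i\in[K]}\big)\le V$ for every integer $m\le n\le K$.*
4. *For common delays, $m\Phi(H)\le V\le2m\Phi(H)$.*

### B. The `Reserve` Framework

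In `Banker-OMD` [1], [2], each action withdraws part of the regularizer until its feedback arrives. We keep this idea and change it in two ways. A withdrawal may shrink while the feedback is still missing. Also, the books are kept separately for each user and each order of magnitude of its service probability.

**Accounts.** The *level* of $x\in(0,1]$ is the integer $j\ge0$ with $2^jx\in(1/2,1]$. For each user $i$ and level $j$ there are two accounts $\alpha$, each with a coordinate $\xi_\alpha$ on $\mathcal X$ and a weight $w_\alpha$:

- the *low* account has $\xi_\alpha(u)=2^ju_i$ and $w_\alpha=1$;
- the *high* account has $\xi_\alpha(u)=2^j(1-u_i)$ and $w_\alpha=2^{-j}$.

The *primary* accounts are the low ones if $\chi=1$ and the high ones if $\chi=0$. We set $\iota_\alpha=1$ for primary accounts with $j<J$, and $\iota_\alpha=0$ for all other accounts.

**Claims.** Suppose that $S_t$ is drawn with marginals $x_t\in\mathcal X$. For each user $i$, write $x=x_{t,i}$ and $r=r_{t,i}$, and open the following *claims*.

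- **(C1)** If $i\in S_t$, and either $\chi=1$ or $x\le1/2$: a claim of amount $c=(1-r)/(2^jx)$ on the low account at the level $j$ of $x$.
- **(C2)** If $\chi=0$ and $x\le1/2$: a claim of amount $c=1$ on the high account at the level of $1-x$.
- **(C3)** If $\chi=0$, $1/2<x<1$ and $i\in S_t$: a claim of amount $c=r/x$ on the high account at the level of $1-x$.

A claim on $\alpha$ has amount $c\in[0,2]$ and *position* $z=\xi_\alpha(x_t)\in(1/2,1]$. It represents the term $w_\alpha c\,(z-\xi_\alpha(u))$ of an importance-weighted estimate of the regret against $u$. Claims (C1) and (C3) are *settled* when their report arrives, and claims (C2) at the end of slot $t$. Until then they are *open*.

**The balance.** Each claim $s$ carries a *margin* $\epsilon_s$, which may grow while the claim is open. Let $B_\alpha$ be the sum of the margins of all claims on $\alpha$, open or settled. This sum is funded as $B_\alpha=P_\alpha+Q_\alpha$, by a *flat* deposit $P_\alpha$ and a *metered* deposit $Q_\alpha$. For $\xi\ge0$, put
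$$f(\xi)=(2-\xi)_+^2,\qquad g(\xi)=f(\xi)+4\xi-4 .$$
Then $g$ is increasing, $g(\xi)=\xi^2$ on $[0,2]$, and $0\le g(\xi)\le4\xi$. The *balance* is $F(u)=\sum_\alpha w_\alpha F_\alpha(\xi_\alpha(u))$, where
$$F_\alpha(\xi)=64P_\alpha f(\xi)+64(Q_\alpha+\iota_\alpha)g(\xi)-\sum_{s\text{ settled}}c_s(z_s-\xi)-\sum_{s\text{ open}}\Big(\epsilon_sf(\xi)+\frac{(z_s-\xi)_+^2}{\epsilon_s}\Big).\tag{2}$$
Both sums run over the claims on $\alpha$. The summand in the last sum is the *reserve* held for claim $s$. It does not involve the unknown amount $c_s$.

> **Algorithm 1: `Reserve`**
>
> **Input:** $K$, $M$, and a splitting rule. Initially there are no claims and all $P_\alpha=Q_\alpha=0$.
>
> **for** $t=1,2,\dots$ **do**
>
> 1. Let $x_t$ be the minimizer of $F$ over $\mathcal X$ (of least norm, in case of ties).
> 2. Draw a set $S_t$ of $M$ users with marginals $x_t$, and serve it.
> 3. For each claim prescribed by (C1)–(C3), one at a time:
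>    - Open it on its account $\alpha$ with margin $0$.
>    - Raise $\epsilon_s^2$ at a common rate for all open claims on $\alpha$, until $\sum_{s\text{ open}}1/\epsilon_s=B_\alpha$.
>    - Let $\Delta$ be the resulting increase of $B_\alpha$. The rule splits it into nonnegative parts $\Delta^P+\Delta^Q$, with $\Delta^Q=0$ if $\iota_\alpha=0$. Add these to $P_\alpha$ and $Q_\alpha$.
> 4. Settle the claims that are due.

The raise in Step 3 is well defined, because $\sum1/\epsilon_s$ decreases continuously from infinity while $B_\alpha$ increases without bound.

Let $P_{ij},Q_{ij},B_{ij}$ refer to the primary account of user $i$ at level $j$, and let $B^{\rm low}_{ij},B^{\rm high}_{ij}$ refer to the low and high accounts. Put $v_j=2^{\chi j}$. For a set $S$ of $M$ users, let $S^\circ=S$ if $\chi=1$ and $S^\circ=[K]\setminus S$ otherwise, so that $|S^\circ|=m$.

**Theorem 2** (`Reserve` Regret Bound)**.** *For any splitting rule, any $T$ and any set $S$ of $M$ users, the expected regret against $S$ is at most*
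$$256\,\mathbb E\Big[\sum_{i,j}2^{-j}v_jP_{ij}+\sum_{i\in S^\circ}\sum_{j<J}v_j(Q_{ij}+1)+(1-\chi)\sum_{i\in S^\circ}\sum_jB^{\rm low}_{ij}\Big],\tag{3}$$
*where all values are taken at the end of slot $T$.*

Thus a flat deposit on a primary account is always charged. A metered deposit costs $2^j$ times more, but it is charged only if its user belongs to $S^\circ$.

The next lemma controls the total deposit. For $\mathcal T\subseteq[T]$, let
$$\varphi_i(\mathcal T)=\max_{\mu\in\mathbb R_+^T,\ \mu([T])\le1}\ \sum_{t\in\mathcal T}\sqrt{\mu(I_{t,i})}.$$

**Lemma 3.** *Let $\mathcal T\subseteq[T]$ be the set of slots in which an account $\alpha$ of user $i$ receives a claim. At the end of slot $T$, $B_\alpha\le3\varphi_i(\mathcal T)$.*

**Remark.** Several ingredients have precedents. Tying the regularizer to the accumulated cost is a form of self-confident tuning [13]. Raising variables until a constraint holds follows online primal–dual methods [14]. Metered deposits play the role of the correction terms in [11], [15], which move costs onto the comparator. Treating probabilities near one separately follows [5].

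## V. The `Reserve-Scheduling` Algorithm

It remains to choose the splitting rule. The rule makes flat deposits for the few users that have been most expensive so far, and metered deposits for the others.

Let $J_0=J-\lceil\log_2(J+1)\rceil\ge0$. For $k\ge0$, define
$$\mathcal J_k=\{j<J_0:\ 2^k-1\le j<2^{k+1}-1\},\qquad n_k=m\,2^{\lfloor2^{k-1}\rfloor},\qquad Z_{i,k}=\sum_{j\in\mathcal J_k}v_jB_{ij}.$$
We use only the nonempty blocks $\mathcal J_k$. For these, $2^k\le J-1$, and hence $n_k<K$.

> **Algorithm 2: `Reserve-Scheduling`**
>
> **Input:** $K$, $M$.
>
> Run Algorithm 1. Split an increase $\Delta$ on an account $\alpha$ of level $j$ as follows, with $\Delta^Q=\Delta-\Delta^P$.
>
> 1. If $\iota_\alpha=0$, set $\Delta^P=\Delta$.
> 2. If $\iota_\alpha=1$ and $j\ge J_0$, set $\Delta^P=0$.
> 3. If $\iota_\alpha=1$ and $j\in\mathcal J_k$, let $v_j\Delta^P$ be the increase of $\mathrm{Top}_{n_k}(Z_{\cdot,k})$ caused by $\Delta$.

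**Remark.** At slot $t$, the balance is a separable convex piecewise quadratic function with $O(K(J+t))$ pieces. Minimizing it over $\mathcal X$ is a search for one Lagrange multiplier. Each new claim requires the root of one monotone scalar equation, and $S_t$ can be sampled in $O(K\log K)$ time [5].

Our main result concerns the model of [1].

**Theorem 4.** *For all $1\le M<K$, every horizon $T$, every sequence $d$ of common delays and every environment, `Reserve-Scheduling` satisfies*
$$\mathfrak R_T\ \lesssim\ \chi\min\{MT,\sqrt{MKT}\}+m\,\Phi\big(\log_2(2K/m)\big)\ \asymp\ \mathfrak R_T^*(d).$$

The next corollary compares this with bounds based on the total delay.

**Corollary 5.** *For common delays, `Reserve-Scheduling` satisfies*
$$\mathfrak R_T\lesssim\sqrt{mKT}+m\min_{U\subseteq[T]}\Big(|U|+\sqrt{H\textstyle\sum_{t\in[T]\setminus U}d_t}\Big).\tag{4}$$
*Moreover, for $T=n^3$ with $n\ge2$, there is a delay sequence on which the right side of (4) is $\Omega(mT^{2/3})$ while $\mathfrak R_T\lesssim\sqrt{mKT}$.*

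Since $mH\le K$, taking $U=\emptyset$ in (4) already implies the bound of [1] without its factor $\log D$, as well as the leading term of [10].

The same algorithm handles delays that differ between users.

**Theorem 6.** *Let $1\le M<K$, and allow user-dependent delays.*

1. *For every $T$ and $d$, $\mathfrak R_T^*(d)\asymp\mathcal E+V$.*
2. *For every $T$ and $d$, `Reserve-Scheduling` satisfies $\mathfrak R_T\lesssim(\log_2H)\,\mathfrak R_T^*(d)$.*
3. *There are arbitrarily large $T$ such that every policy that is not given the delays has $\mathfrak R_T\gtrsim(\log_2H)\,\mathfrak R_T^*(d)$ for some $d$ and some environment.*

The upper bounds allow the channels to react to past decisions. The lower bounds use throughputs that are fixed in advance.

## VI. Conclusion

We determined the minimax regret of scheduling under arbitrary channels, up to a universal constant, for every delay pattern. With common delays, `Reserve-Scheduling` attains it without knowing the delays or the horizon. With user-dependent delays, it loses at most a factor of order $\log\log(2K/m)$, and no policy can guarantee a factor of smaller order. We have not optimized the constants.

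## Appendix: Technical Proofs

We omit the user index when a single user is under discussion.

### A. Proof of Lemma 1

1) Monotonicity is clear. For the second claim, divide a maximizer in (1) by $c$. For the third, take $\mu_s=h/T$ and use $t\in I_t$.

2) The slots in $U$ contribute at most $|U|$. For $t\notin U$, let $a_t$ be the unit vector proportional to the restriction of $\sqrt\mu$ to $I_t$, with $a_t=0$ if $\mu(I_t)=0$. Then
$$\sum_{t\notin U}\sqrt{\mu(I_t)}=\Big\langle\sqrt\mu,\sum_{t\notin U}a_t\Big\rangle\le\sqrt h\,\Big(\sum_{s,t\notin U}\langle a_s,a_t\rangle\Big)^{1/2}.$$
For $s<t$ we have $\langle a_s,a_t\rangle\le\mathbb 1[t\le s+d_s]$. The double sum is therefore at most $T+2\sum_{s\notin U}d_s$.

3) Take $p_i=m/n$ on the relevant $n$ users and $p_i=0$ elsewhere.

4) The lower bound is part 3 with $n=K$. For the upper bound, a user with $p_i\ge m/K$ contributes at most $p_i\Phi(H)$. The function $p\sqrt{\log_2(2/p)}$ increases on $(0,1]$, so by part 1 any other user contributes at most $(m/K)\Phi(H)$. □

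### B. Proof of Theorem 2 and Lemma 3

*Proof of Theorem 2.* Between raises, every account satisfies
$$\sum_{s\text{ open}}1/\epsilon_s\le B_\alpha,\tag{5}$$
because a raise ends with equality and a settlement only removes a term.

*Size of a raise.* Suppose a raise adds $\omega$ to the squared margins and takes $B_\alpha$ from $B$ to $B+\Delta$. The stopping condition and (5) give $B+\Delta\le B+\omega^{-1/2}$, so $\Delta\le1$ if $\omega\ge1$. If $\omega<1$, we use $\sqrt{\epsilon^2+\omega}-\epsilon\le\omega/(2\epsilon)$ and (5) to get $\Delta\le\sqrt\omega+\omega B/2$. In both cases,
$$\Delta\le1+B/2.\tag{6}$$

*Curvature.* The function $g-f$ is affine, and $f(\xi)-(z_s-\xi)_+^2$ is convex. By (2), (5) and $\sum_{s\text{ open}}\epsilon_s\le B_\alpha$, the function $F_\alpha-(62B_\alpha+64\iota_\alpha)f$ is convex. All these functions are continuously differentiable. First-order optimality of $x_t$ therefore gives, at Step 1 and for all $u\in\mathcal X$,
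$$F(u)\ge F(x_t)+\sum_\alpha w_\alpha(62B_\alpha+64\iota_\alpha)\,D_f\big(\xi_\alpha(u),\xi_\alpha(x_t)\big).\tag{7}$$

*The balance stays nonnegative.* We show by induction that $F\ge0$ on $\mathcal X$ at the end of every slot. This holds initially, since $g\ge0$.

An account receives at most one claim in slot $t$. Consider one that does, and let $B$ be its previous total margin. Write $z=\xi_\alpha(x_t)$, $\xi=\xi_\alpha(u)$ and $\rho=(z-\xi)_+^2$. Then $\rho\le D_f(\xi,z)$ and $\rho\le f(\xi)$.

In Step 3, the sum of the open margins grows by $\Delta$, the old coefficients $1/\epsilon_s$ decrease, and the new coefficient is at most $B+\Delta$. Hence the change in $F_\alpha(\xi)$ is at least
$$64\Delta^Pf(\xi)+64\Delta^Qg(\xi)-2\Delta f(\xi)-B\rho .$$
Add to this the amount $(62B+64\iota_\alpha)\rho$ available in (7). By (6), and since $\Delta^Q=0$ when $\iota_\alpha=0$, we have $61B+64\iota_\alpha\ge64\Delta^Q$. The total is thus at least
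$$62\Delta^Pf(\xi)+\Delta^Q\big(64(g(\xi)+\rho)-2f(\xi)\big).$$
This is nonnegative, because $f\le4$ and $g(\xi)+\rho\ge z^2/2\ge1/8$. Summing over accounts with weights $w_\alpha$ shows that $F\ge0$ after Step 3.

In Step 4, a reserve is replaced by $c_s(z_s-\xi)$. Since $f\ge1$ on $[0,1]$, the reserve is at least $2(z_s-\xi)_+\ge c_s(z_s-\xi)$. So settling cannot decrease $F$, which completes the induction.

*From the balance to the regret.* Let $y$ be the indicator vector of $S$. Settling all remaining claims after slot $T$, in the analysis only, gives
$$\sum_\alpha w_\alpha\sum_sc_s\big(z_s-\xi_\alpha(y)\big)\le64\sum_\alpha w_\alpha\big(P_\alpha f+(Q_\alpha+\iota_\alpha)g\big)\big(\xi_\alpha(y)\big).\tag{8}$$
Claims (C1), (C2) and (C3) contribute $(1-r)(x-y_i)/x$, $\;y_i-x$ and $r(y_i-x)/x$, respectively, to the left side. Consider the $\mathbb E_t$-mean of user $i$'s contributions in slot $t$.

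- If $\chi=1$, it equals $(1-r)(x-y_i)$ when $x>0$, and is at least this value when $x=0$.
- If $\chi=0$, it equals $r(y_i-x)$ when $0<x<1$, and is at least this value when $x\in\{0,1\}$.

Since $\sum_i(x_{t,i}-y_i)=0$, in both cases the sum over users is at least $\langle r_t,y-x_t\rangle$. The mean of the left side of (8) therefore bounds the expected regret against $S$.

On the right side, a primary account has $w_\alpha=2^{-j}v_j$ and $\xi_\alpha(y)=2^j\mathbb 1[i\in S^\circ]$. At that point $f\le4$ and $g\le4\cdot2^j\mathbb 1[i\in S^\circ]$. Other accounts are used only when $\chi=0$. They are then low accounts with $j\ge1$ and $Q_\alpha=\iota_\alpha=0$, and for them $f(\xi_\alpha(y))=4\cdot\mathbb 1[i\in S^\circ]$. This gives (3). □

*Proof of Lemma 3.* Concatenate the raises of the account. Let $B(\omega)$ be its total margin when their cumulative length is $\omega\in[0,\bar\omega]$. This function is continuous. Inside each raise,
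$$B'(\omega)=\tfrac12\sum_{s\text{ open}}1/\epsilon_s\ge B(\omega)/2 .$$
Put $\omega_0=(\bar\omega-1)_+$. Since $B(0)=0$, we get $B(\omega_0)\le e^{-1/2}B(\bar\omega)$ whether or not $\bar\omega\ge1$.

Let $\mu_s$ be the length of the part of $[\omega_0,\bar\omega]$ spent in slot $s$, so that $\mu([T])\le1$. A claim opened in slot $t$ takes part only in raises during $I_t$. After $\omega_0$, its squared margin grows by at most $\mu(I_t)$, so its margin grows by at most $\sqrt{\mu(I_t)}$. Hence $(1-e^{-1/2})B(\bar\omega)\le\varphi(\mathcal T)$, and $1-e^{-1/2}>1/3$. □

### C. Technical Lemmas for Theorems 4 and 6

We begin with a standard martingale estimate.

**Lemma 7.** *Let $X_t\in[0,b]$ be determined by the end of slot $t$. For every integer $q\ge1$,*
$$\Big\|\sum_tX_t\Big\|_q\le2\Big\|\sum_t\mathbb E_tX_t\Big\|_q+2(q-1)b .$$

*Proof.* The case $q=1$ is immediate. Since $e^a\le1+2a$ on $[0,1]$, the variable $G=\sum_t(X_t-2\mathbb E_tX_t)/b$ satisfies $\mathbb Ee^G\le1$. Thus $\mathbb P(G>a)\le e^{-a}$, and $\|G_+\|_q\le(q!)^{1/q}\le2(q-1)$ for $q\ge2$. □

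Lemma 3 involves only the slots in which an account received a claim, and these are chosen randomly and adaptively. The next lemma returns to the deterministic quantity $\Phi_i$ without a logarithmic loss.

**Lemma 8.** *Let $\mathcal J$ be a set of $h\ge1$ levels with largest element $\bar j$, and let $q\ge1$ be an integer. For any splitting rule and any user $i$,*
$$\sum_{j\in\mathcal J}B^{\rm high}_{ij}\le3\Phi_i(h),\qquad\Big\|\sum_{j\in\mathcal J}2^jB^{\rm low}_{ij}\Big\|_q\lesssim\Phi_i(h)+\sqrt{q2^{\bar j}T}+(q-1)2^{\bar j}.$$

*Proof.* The high accounts of a user receive claims in disjoint sets of slots. Apply Lemma 3 to each, and use the sum of the $h$ maximizing vectors in (1). This proves the first bound.

For the second, let $\mathcal T_j$ be the set of slots in which the low account of level $j$ receives a claim. By Lemma 3, it suffices to bound $\sum_{j\in\mathcal J}2^j\varphi(\mathcal T_j)$.

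*Deterministic weights.* The value of $\inf_{\lambda\ge0}\{\lambda a+1/(1+\lambda)\}$ is $2\sqrt a-a$ for $0\le a\le1$, and $1$ for $a\ge1$. Hence
$$\min\{1,\sqrt a\}\le\inf_{\lambda\ge0}\Big\{\lambda a+\frac1{1+\lambda}\Big\}\le2\min\{1,\sqrt a\}.\tag{9}$$
The continuous function $\sum_t\big(\lambda_t\mu(I_t)+1/(1+\lambda_t)\big)$ is convex in $\lambda\in\mathbb R_+^T$ and affine in $\mu$, and $\mu$ ranges over a compact convex set in (1). By the minimax theorem [16], the infimum over $\lambda$ and the maximum over $\mu$ commute. By (9), their value is at most $2\Phi(h)$. With $\Lambda=3\Phi(h)/h$, there is therefore a deterministic $\lambda$ with $\sum_{t:s\in I_t}\lambda_t\le\Lambda$ for all $s$ and $\sum_t1/(1+\lambda_t)\le3\Phi(h)$.

Let $\beta=\sqrt{q2^{\bar j}T}$, and replace each $\lambda_t$ by $\min\{\lambda_t,T/\beta\}$. Then
$$\sum_{t:\,s\in I_t}\lambda_t\le\Lambda\quad\text{for all }s,\qquad\sum_t\frac1{1+\lambda_t}\le3\Phi(h)+\beta.\tag{10}$$

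*The sampled load.* Put $\Lambda_j=\Lambda+2^{j-\bar j}\beta$. Let $X_t=2^j\lambda_t/\Lambda_j$ if $t\in\mathcal T_j$ for some $j\in\mathcal J$, and $X_t=0$ otherwise. Then $X_t\le2^{\bar j}T/\beta^2=1/q$.

Given the past, slot $t$ can belong to $\mathcal T_j$ for only one level $j$, and it does so with probability at most $2^{-j}$. Thus $\mathbb E_tX_t\le\lambda_t/\Lambda$. Define
$$Y_t=\sum_{s<t:\ t\in I_s}X_s,\qquad\nu_t=\frac{\lambda_t}{(2+Y_t)^2}.$$
Both are determined before slot $t$, because the windows are deterministic. Lemma 7 and (10) give $\|Y_t\|_{2q}\le6$.

*A bound that holds on every path.* Fix a slot $s$. Let $t_1<t_2<\cdots$ be the slots whose windows contain $s$, and let $\sigma_l=X_{t_1}+\dots+X_{t_l}$. Windows are intervals, so $t_l\in I_{t_{l'}}$ for all $l'<l$. Hence $2+Y_{t_l}\ge2+\sigma_{l-1}\ge1+\sigma_l$, and
$$\sum_l\frac{X_{t_l}}{(2+Y_{t_l})^2}\le\sum_l\frac{\sigma_l-\sigma_{l-1}}{(1+\sigma_l)^2}\le\int_0^\infty\frac{da}{(1+a)^2}=1 .$$
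It follows that $\sum_{t\in\mathcal T_j:\,s\in I_t}2^j\nu_t\le\Lambda_j$ for all $s$ and all $j\in\mathcal J$. When $\mu([T])\le1$, (9) gives $\sqrt{\mu(I_t)}\le\nu_t\mu(I_t)+1/(1+\nu_t)$. Therefore
$$\sum_{j\in\mathcal J}2^j\varphi(\mathcal T_j)\le\sum_{j\in\mathcal J}\Lambda_j+\sum_t\sum_{j\in\mathcal J}\frac{2^j\,\mathbb 1[t\in\mathcal T_j]}{1+\nu_t}.$$

*Taking moments.* The first sum is at most $3\Phi(h)+2\beta$. In the second sum, the $t$-th term lies in $[0,2^{\bar j}]$, and its $\mathbb E_t$-mean is at most $1/(1+\nu_t)\le(2+Y_t)^2/(1+\lambda_t)$. By Minkowski's inequality and (10), the sum of these means has $q$-norm at most $64(3\Phi(h)+\beta)$. Lemma 7 completes the proof. □

### D. Upper Bounds in Theorems 4 and 6

**Reductions.** Every policy has regret at most $mT$. If $\chi=1$ and $T<K/m$, then $mT=\mathcal E$. By Lemma 1, $V\ge m\min\{T,\sqrt{HT}\}$, so $mT\le V$ if $\chi=0$ and $T<J$. We may exclude these two cases.

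Then $\mathcal E=\chi\sqrt{mKT}$. The constant term $m\sum_{j<J}v_j$ in (3) is at most $2K\le2\mathcal E$ if $\chi=1$, and equals $mJ\le V$ if $\chi=0$.

Lemma 8 with $q=1$, applied to single levels, gives $\mathbb E\sum_jB^{\rm low}_{ij}\lesssim\Phi_i(1)+\sqrt T\le2\Phi_i(1)$. By Lemma 1(3) with $n=m$, the last term of (3) has mean $\lesssim V$.

It remains to bound the means of the *flat cost* $\sum_{i,j}2^{-j}v_jP_{ij}$ and the *metered cost* $\sum_{i\in S^\circ}\sum_{j<J}v_jQ_{ij}$. For $\mathcal J\subseteq\{0,\dots,J-1\}$ and any integer $l\ge0$, Lemma 8 gives
$$\mathbb E\sum_{j\in\mathcal J}v_jB_{ij}\lesssim\Phi_i(|\mathcal J|)+\mathcal E/m,\tag{11}$$
$$\mathbb E\sum_{j\ge l}2^{-j}v_jB_{ij}\lesssim2^{-l}\Phi_i(1)+\chi\sqrt{2^{-l}T}.\tag{12}$$

**Known delays.** Let $k_i$ be the least integer $k\ge0$ with $\Phi_i(k+1)>2V/m$, or $\infty$ if there is none. Let $p_i=2^{-k_i}$. Then $\sum_ip_i\le m$, since otherwise scaling $p$ down to total $m$ would show $V>2V$.

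Put $J_i=\min\{2k_i,J\}$. Run Algorithm 1 with metered deposits on the primary accounts of user $i$ with $j<J_i$, and flat deposits elsewhere.

By Lemma 1(1), $\Phi_i(J_i)\le2\sqrt2\,V/m$. So by (11) the metered cost has mean $\lesssim\mathcal E+V$. Since $2^{-J_i}\le p_i^2+m/K$, (12) bounds the mean flat cost by a constant times
$$\sum_i\Big(p_i+\frac mK\Big)\Phi_i(1)+\chi\sqrt T\sum_i\Big(p_i+\sqrt{\frac mK}\Big)\le2V+2\mathcal E .$$
Thus $\mathfrak R_T^*(d)\lesssim\mathcal E+V$.

**Unknown delays.** We now analyze Algorithm 2. Let $W_k=\frac m{n_k}\mathrm{Top}_{n_k}(Z_{\cdot,k})$, evaluated at the end of slot $T$. We claim that
$$\mathbb EW_k\lesssim\mathcal E+V.\tag{13}$$
Take $q=J+1$, so that $q2^j\le2^J$ for all $j<J_0$. When $\chi=1$, we also have $2^J\le2K/m\le2\mathcal E/m$. Lemma 8 then gives
$$\|Z_{i,k}\|_q\le b_i:=C\big(\Phi_i(2^k)+\mathcal E/m\big)$$
for a universal constant $C$. Hence $\mathbb E\big[Z_{i,k}\mathbb 1[Z_{i,k}>2b_i]\big]\le2^{-J}b_i\le(m/K)b_i$, and
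$$\mathbb E\,\mathrm{Top}_{n_k}(Z_{\cdot,k})\le2\,\mathrm{Top}_{n_k}(b)+\frac mK\sum_ib_i\le3\,\mathrm{Top}_{n_k}(b).$$
Since $2^k\le2\log_2(2n_k/m)$, parts 1 and 3 of Lemma 1 yield (13).

*Flat cost.* The splitting rule gives $\sum_i\sum_{j\in\mathcal J_k}v_jP_{ij}=(n_k/m)W_k$. In block $k$ we have $2^{-j}\le2^{1-2^k}$, so the block costs at most $2^{1-2^{k-1}}W_k$. These coefficients are summable over $k$. The levels $J_0\le j<J$ have no flat deposits. By (12) and Lemma 1(3) with $n=K$, the levels $j\ge J$ have mean cost $\lesssim\mathcal E+V$. The whole flat cost therefore has mean $\lesssim\mathcal E+V$.

*Metered cost, common delays.* Use $Q_{ij}\le B_{ij}$ and (11) with all levels below $J$. The mean is $\lesssim m\Phi(H)+\mathcal E\le V+\mathcal E$. Hence $\mathfrak R_T\lesssim\mathcal E+V$.

*Metered cost, general delays.* Suppose a raise takes $Z_{i,k}$ from $a$ to $a'$. Let $\kappa$ be the $n_k$-th largest entry of $Z_{\cdot,k}$ among the other users at that moment. Then $\mathrm{Top}_{n_k}$ grows by $\max\{a',\kappa\}-\max\{a,\kappa\}$. All entries are nondecreasing in time, so $\kappa\le W_k/m$. Thus
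$$v_j\Delta^Q=\min\{a',\kappa\}-\min\{a,\kappa\}\le\min\{a',W_k/m\}-\min\{a,W_k/m\}.$$
Summing over raises gives $\sum_{j\in\mathcal J_k}v_jQ_{ij}\le W_k/m$ for every user. Block $k$ therefore contributes at most $W_k$ to the metered cost.

There are at most $1+\log_2J$ blocks. By (11) and Lemma 1, the remaining levels $J_0\le j<J$ have mean cost $\lesssim\sqrt{J-J_0}\,V+\mathcal E$. Together with (13), this gives $\mathfrak R_T\lesssim(\log_2H)(\mathcal E+V)$. □

### E. Lower Bounds in Theorems 4 and 6

Each construction draws the whole table of throughputs in advance and names a comparator that depends on the draw. A lower bound on the comparator's mean advantage then holds for the regret on some fixed table.

Given $p\in[0,1]^K$ with $\sum_ip_i\le m$, draw independent marks $\theta_i\sim\mathrm{Bernoulli}(p_i/4)$. List the marked users first, breaking ties uniformly at random, and let $\Sigma$ consist of the first $m$ users. By Markov's inequality and by symmetry, respectively, every user with $p_i>0$ satisfies
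$$\mathbb P(i\in\Sigma\mid\theta_i=1)\ge3/4,\qquad\mathbb P(i\in\Sigma\mid\theta_i=0)\le m/K\le1/2.\tag{14}$$

**The bound $\mathfrak R_T^*(d)\gtrsim V$.** Let $p$ attain $V$. Users with $p_i=0$ have constant throughput $1/2$. For each other user, independently, let $h=\log_2(2/p_i)$ and let $\mu$ attain $\Phi_i(h)$. Given $\theta_i$, draw independent variables $G_s\sim\mathcal N(\theta_i\mu_s,\mu_s)$ for $s\in[T]$. Put
$$\delta_t=\mathbb P\big(0\le\mathcal N(0,1)\le\sqrt{\mu(I_t)}\big),\qquad\pi_t=\mathbb P(\theta_i=1\mid G_1,\dots,G_{t-1}),$$
$$r_{t,i}=\tfrac12+\tfrac14\,\mathrm{sgn}\Big(\sum_{s\in I_t}G_s\Big)-\tfrac12\pi_t\delta_t\ \in[0,1],$$
with $\mathrm{sgn}(0)=0$. Then $\delta_t\ge\frac13\min\{1,\sqrt{\mu(I_t)}\}$, and
$$\mathbb E\big[r_{t,i}-\tfrac12\mid\theta_i,G_1,\dots,G_{t-1}\big]=\tfrac12(\theta_i-\pi_t)\delta_t.\tag{15}$$
A report available before slot $t$ has its window inside $[t-1]$, so it depends only on Gaussian variables with index below $t$. By (15) and independence between users, every policy has mean total throughput exactly $MT/2$.

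Given $\theta_i=1$, the log-likelihood ratio of $G_1,\dots,G_{t-1}$ has law $\mathcal N(h'/2,h')$ for some $h'\le h$. With probability at least $1/2$, the ratio is thus at most $e^{h/2}\le2/p_i$. The prior odds are at most $p_i/3$, so on this event $\pi_t\le2/5$.

Let $\Gamma_i=\sum_t(r_{t,i}-1/2)$. By (15),
$$\gamma_i:=\mathbb E[\Gamma_i\mid\theta_i=1]\ge\tfrac12\cdot\tfrac3{10}\sum_t\delta_t\ge\Phi_i(h)/20 .$$
Since $\mathbb E\Gamma_i=0$, we have $\mathbb E[\Gamma_i\mid\theta]=\gamma_i(\theta_i-p_i/4)/(1-p_i/4)$. Hence (14) gives
$$\mathbb E\sum_{i\in\Sigma}\Gamma_i=\sum_{i:\,p_i>0}\frac{p_i\gamma_i}4\big(\mathbb P(i\in\Sigma\mid\theta_i=1)-\mathbb P(i\in\Sigma\mid\theta_i=0)\big)\ge\frac V{320}.$$
If $\chi=1$, use $\Sigma$ as the comparator. If $\chi=0$, replace every $r_{t,i}$ by $1-r_{t,i}$ and use the complement of $\Sigma$. Its mean advantage is $-\mathbb E\sum_{i\notin\Sigma}\Gamma_i=\mathbb E\sum_{i\in\Sigma}\Gamma_i$.

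**The bound $\mathfrak R_T^*(d)\gtrsim\mathcal E$.** This rate is known [17], [18]. We include the standard argument to cover all parameter values. Let $M\le K/2$, and grant the policy immediate feedback. Take $p_i=M/K$ and $\delta=\frac1{20}\min\{1,\sqrt{K/(MT)}\}$. Given the marks, draw independent throughputs $r_{t,i}\sim\mathrm{Bernoulli}(1/2+\theta_i\delta)$. By (14), the mean throughput of $\Sigma$ exceeds $MT/2$ by at least $3\delta MT/16$.

Let $N_i$ count the slots in which user $i$ is served, and let $\bar N_i=\mathbb E[N_i\mid\theta_i=0]$. Since $\mathbb P(\theta_i=0)\ge7/8$, we have $\sum_i\bar N_i\le8MT/7$. By the chain rule, the relative entropy of the history under $\theta_i=0$ with respect to that under $\theta_i=1$ is at most $4\delta^2\bar N_i$. Pinsker's inequality gives $\mathbb E[N_i\mid\theta_i=1]\le\bar N_i+T\delta\sqrt{2\bar N_i}$. The policy's mean throughput thus exceeds $MT/2$ by
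$$\frac{\delta M}{4K}\sum_i\mathbb E[N_i\mid\theta_i=1]\le\delta MT\Big(\frac17+\delta\sqrt{\frac{MT}{7K}}\Big)\le\delta MT\Big(\frac17+\frac1{50}\Big).$$
The difference is at least $\delta MT/50=\mathcal E/1000$.

These two bounds, Appendix D and Lemma 1(4) prove Theorem 4 and parts 1 and 2 of Theorem 6.

**Part 3 of Theorem 6.** Let $L=\lfloor\log_2(K/m)\rfloor\ge1$, and let $\tau\ge KL$ be a multiple of $L!$. The horizon consists of stages $j=L,L-1,\dots,1$, and stage $j$ has $\tau/j$ slots. Thus $\tau\log_2H\lesssim T\le L\tau$.

Stage $j$ starts with $m2^j$ *active* users. A uniformly random half of them have throughput $1$ throughout the stage and remain active. The other half have throughput $0$ and become inactive when the stage ends. All reports of active users arrive at the end of the stage. Inactive users have throughput $1/2$ and no delay.

Nothing observed before the end of a stage depends on the half chosen in it. A policy that is not given the delays therefore has mean throughput $MT/2$. If $\chi=1$, the $m$ final survivors exceed this by $mT/2$. If $\chi=0$, replace $r$ by $1-r$. The throughputs in each slot sum to $K/2$, so the complement of the survivors has the same advantage. Hence some realization has $\mathfrak R_T\ge mT/2\gtrsim m\tau\log_2H$.

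It remains to show that $\mathfrak R_T^*(d)\lesssim m\tau$ for every realized $d$. Let $j_i$ be the last stage in which user $i$ is active, with $j_i=L$ if it never is. At most $m2^{j+1}$ users have $j_i=j$. Also,
$$T+2\sum_td_{t,i}\le L\tau+\tau^2\sum_{j\ge j_i}j^{-2}\le3\tau^2/j_i ,$$
so $\Phi_i(h)\le\tau\sqrt{3h/j_i}$ by Lemma 1(2). For $j\ge1$, considering the cases $p\ge4^{-j}$ and $p<4^{-j}$ shows that $p\sqrt{\log_2(2/p)}\le\sqrt{3j}\,(p+4^{-j})$. Therefore
$$V\le3\tau\Big(m+\sum_{j\ge1}m2^{j+1}4^{-j}\Big)=9m\tau .$$
Finally, $\mathcal E\le\sqrt{mKL\tau}\le m\tau$, and part 1 of Theorem 6 applies. □

### F. Proof of Corollary 5

Inequality (4) follows from Theorem 4, Lemma 1(2) and $mH\le K$.

For the second claim, let $d_t=n^2$ if $n$ divides $t$ and $t\le T/2$, and let $d_t=0$ otherwise. There are $N=\lfloor n^2/2\rfloor$ delayed slots. If $U$ contains $a$ of them, the expression minimized in (4) is at least $a+n\sqrt{N-a}\ge N=\Omega(T^{2/3})$.

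On the other hand, each slot lies in at most $n+1$ of the long windows. Applying the Cauchy–Schwarz inequality separately to the undelayed and the delayed slots gives
$$\Phi(h)\le\sqrt{hT}+\sqrt{N(n+1)h}\le2\sqrt{hT}.$$
Theorem 4 then gives $\mathfrak R_T\lesssim\sqrt{mKT}$. □
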